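\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\newcommand{\T}{\mathrm{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Lff}{\mathcal{L}_{ff}}
\newcommand{\diag}{\mathrm{diag}}

\begin{document}

\title{Structure and Speed Limits of Memoryless Bearing-Based Control and Estimation Protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The linear protocol of Zhao and Zelazo localizes every infinitesimally bearing rigid network with two anchors. This paper asks which other protocols can do so, and how fast they can be. We consider all memoryless, time-invariant protocols in which every follower applies one common rule to its own bearings and relative estimates. The rule is continuously differentiable in the estimates and may depend on the bearings arbitrarily. In every dimension, if such a rule is locally exponentially stable on all these networks, then its linearization is the bearing Laplacian up to node gains, reciprocal edge weights, and a single drift vector. The drift vanishes for linear rules and for isotropic rules. This gives a lower bound on each individual network: the worst-case integrated error of the linearized dynamics is at least that of the Zhao--Zelazo protocol, divided by a factor that depends only on local gains. The bound holds for isotropic rules in any dimension, for linear rules in the plane, and, outside a borderline case, for linear rules in higher dimensions. An example shows that a nonlinear rule with drift can give a quadratic improvement, which is the most that bounded gains and degrees allow.
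\end{abstract}

\section{Introduction}

Bearing constraints can be written as linear equations in the positions of the agents. Zhao and Zelazo \cite{ZZ15} used this fact to solve formation control and network localization in $\R^d$ by one protocol,
\begin{align}\label{eq_ZZ}
\dot{\hat p}_i=\sum_{j\in\N_i}P_{g_{ij}}(\hat p_j-\hat p_i),
\end{align}
where $P_{g_{ij}}$ projects onto the orthogonal complement of the bearing $g_{ij}$. A planar predecessor is given in \cite{ZH14}, and later developments can be found in \cite{ZZ16,ZZ19}. Protocol \eqref{eq_ZZ} needs no design stage. Each agent reads its gains from its own bearings, and convergence follows on every infinitesimally bearing rigid network with two anchors. Convergence can be slow, however: a triangulated ladder with $n$ agents needs time of order at least $n^4$.

For consensus, slow convergence has a known remedy. Any positive weights are stable, and Hao and Barooah \cite{HB12} showed that weights favoring one direction give a size-independent rate on lattices. Lower bounds are known under additional constraints. Olshevsky and Tsitsiklis \cite{OT10} proved an $\Omega(n^2)$ bound on a path for smooth memoryless algorithms that must compute the exact average, and Bamieh et al.\ \cite{BJMP12} bounded the coherence of spatially invariant feedback. For formations, it is known that \eqref{eq_ZZ} can be unstable on directed graphs \cite{KT20}, and that the stability of directed distance-based control depends on the target, with gains that can be synthesized for a given target \cite{TZDS26}. These results concern particular control laws. We are not aware of a description of all the rules that share the guarantee of \eqref{eq_ZZ}, or of a lower bound that compares them with \eqref{eq_ZZ}.

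In this paper, we study memoryless, time-invariant rules that use the information allowed in \cite[Problems~1 and~2]{ZZ15}. The agents have no identifiers and do not know which neighbors are anchors. Theorem~\ref{thm_structure} shows that local exponential stability on all rigid two-anchor networks forces the linearization to be a weighted bearing Laplacian. In particular, every linear isotropic rule with this property is \eqref{eq_ZZ} multiplied by one matrix at each agent. Theorem~\ref{thm_time} shows that \eqref{eq_ZZ} is optimal on every network, in linearized integrated error and up to a factor set by local gains, among all such isotropic rules and all such planar linear rules. It also covers linear rules for $d\ge3$ whose edge weights are definite; we prove that these weights are always semi-definite. Neither reciprocity nor a conserved quantity is assumed.

The proof builds linear circuits out of bearing constraints. A protocol evaluates each circuit in its own way, and stability forces the two evaluations to agree on whether a loop ratio exceeds one. This turns out to determine the form of the protocol. Computing with linkages goes back to Kempe \cite{Kempe}, and linear equations are encoded in trusses in \cite{KZ17}. The step that produces an endomorphism of the field $\R$ follows the proof of the fundamental theorem of projective geometry by von Staudt and Darboux. Determinant sign tests are classical in process control \cite{GMH85}. In spirit, Theorem~\ref{thm_structure} resembles the converse passivity theorem of \cite{CH88} and the study of design with limited model information in \cite{LD10}.

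\paragraph*{Notations}
Throughout, $d\ge2$. The Euclidean and spectral norms are written $\|\cdot\|$, and $\diag(\cdot)$ is a block diagonal matrix. For nonzero $e\in\R^d$, let $P_e=I_d-ee^\T/\|e\|^2$, and let $e^\perp$ be its range. Graphs are finite, simple, and undirected, and $\N_i$ is the set of neighbors of $i$. A prime is a label and never denotes a transpose.

\section{Preliminaries to Bearing Rigidity with Anchors}\label{sec_prelim}

A \emph{framework} is a graph whose vertices are placed at pairwise distinct points $p_i\in\R^d$. Its edge vectors are $e_{ij}=p_j-p_i$ and its bearings are $g_{ij}=e_{ij}/\|e_{ij}\|$. A \emph{motion} is a family of vectors $x_i$ with $P_{e_{ij}}(x_j-x_i)=0$ on all edges. The framework is \emph{infinitesimally bearing rigid} if translations and scaling span its motions \cite{ZZTAC}.

A framework is \emph{pinned} if its vertices are divided into \emph{anchors} and \emph{followers}. Orient every edge that has a follower as an end, and on these edges define
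\begin{align*}
(Rx)_{ij}=P_{e_{ij}}(x_j-x_i)\in e_{ij}^\perp,
\end{align*}
where $x$ is zero at the anchors. In orthonormal bases, $R$ has $d-1$ rows per edge and $d$ columns per follower. The follower block of the bearing Laplacian is $\Lff=R^\T R$.

\begin{definition}
A \emph{network} is an infinitesimally bearing rigid pinned framework with at least two anchors and at least one follower. A pinned framework is \emph{isostatic} if $R$ is square and invertible.
\end{definition}

\begin{lemma}[{\cite[Lemma~7]{ZZ15}, \cite[Theorems~1 and~3]{ZZ16}}]\label{lem_known}
In a network, $R$ is injective. Conversely, if a pinned framework has exactly two anchors, these are adjacent, and $R$ is injective, then it is a network.
\end{lemma}

Any pinned framework with injective $R$ has an \emph{extension} to a two-anchor network. Delete the edges between anchors. Add two adjacent new anchors $u,v$ such that the line $uv$ contains no old vertex and $u$ lies on no line through two old vertices. Then join every old anchor to $u$ and $v$, and make it a follower. The result is a network by Lemma~\ref{lem_known}.

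A \emph{star} is a finite set of nonzero vectors that are not all parallel. If $R$ is injective, then $S_i=\{e_{ij}\}_{j\in\N_i}$ is a star for each follower $i$. Every star occurs in a two-anchor network, as one sees by extending a single follower surrounded by anchors.

\section{Problem Formulation}

\subsection{Universal Protocols}

Agent $i$ holds an estimate $\hat p_i$, with $\hat p_i=p_i$ at the anchors. Write $\hat e_{ij}=\hat p_j-\hat p_i$. A \emph{protocol} is a rule
\begin{align}\label{eq_protocol}
\dot{\hat p}_i=f\big(\{(\hat e_{ij},g_{ij})\}_{j\in\N_i}\big)
\end{align}
used by all followers. The argument of $f$ is an unordered list of any length. For fixed bearings, $f$ is required to be $C^1$ in the $\hat e_{ij}$ near the points where each $\hat e_{ij}$ is a positive multiple of $g_{ij}$. Nothing is required of its dependence on the bearings, so rules that select or rank neighbors by their bearings are included.

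The protocol is \emph{linear} if $f$ is linear in the $\hat e_{ij}$. It is \emph{isotropic} if applying an orthogonal matrix $Q$ to all $\hat e_{ij}$ and $g_{ij}$ multiplies $f$ by $Q$. As in \cite{ZZ15}, leader-follower formation control is the same problem, with $\hat p$ the actual positions, $p$ the target, and the anchors as leaders.

\begin{definition}[Universal Protocol]
A protocol is \emph{universal} if $\hat p=p$ is a locally exponentially stable equilibrium on every network in $\R^d$ with exactly two anchors.
\end{definition}

Protocol \eqref{eq_ZZ} is linear, isotropic, and universal.

For a star $S$ and $e\in S$, let the \emph{gain} $K_S(e)\in\R^{d\times d}$ be the derivative of $f$ with respect to the relative estimate on $e$, taken where all relative estimates are exact. Write $K_{ij}=K_{S_i}(e_{ij})$. The linearized dynamics of $x=\hat p-p$ are
\begin{align*}
\dot x=-Ax,\qquad (Ax)_i=\sum_{j\in\N_i}K_{ij}(x_i-x_j).
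\end{align*}
An equilibrium is locally exponentially stable exactly when its linearization is Hurwitz \cite{Khalil}. Hence the gains of a universal protocol have the following properties.
\begin{enumerate}[(P1)]
\item $K_S(e)e=0$ for every star $S$ and $e\in S$.
\item The gains vary continuously with the lengths of the vectors in $S$.
\item $\det A>0$ on every two-anchor network.
\end{enumerate}
For (P1), note that $f$ vanishes at the exact estimates of every star, and differentiate with respect to the length of $e$.

\begin{problem}[Structure]\label{prob_structure}
Determine the form of the gains of a universal protocol.
\end{problem}

\subsection{Convergence Time}

We measure the convergence time on a network by the worst-case integrated error of the linearized dynamics,
\begin{align*}
T\triangleq\sup_{\|x(0)\|=1}\int_0^\infty\|x(t)\|\,dt.
\end{align*}
For \eqref{eq_ZZ} we have $T=1/\lambda$, where $\lambda$ is the smallest eigenvalue of $\Lff$.

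\begin{problem}[Speed]\label{prob_speed}
Determine how much smaller than $1/\lambda$ the convergence time of a universal protocol can be.
\end{problem}

\section{Structure Analysis}

This section treats Problem~\ref{prob_structure}. The following assumption is in force here and in Section~\ref{sec_time}. It is used only through (P1)--(P3).

\begin{assumption}\label{ass_universal}
Protocol \eqref{eq_protocol} is universal.
\end{assumption}

\subsection{A Determinant Test}

Define a second matrix of the same size as $R$ by
\begin{align*}
(R'y)_{ij}=K_{ji}^\T y_j-K_{ij}^\T y_i,
\end{align*}
omitting the term of an anchor. By (P1), this vector lies in $e_{ij}^\perp$. Grouping the terms of $y^\T Ax$ by edges gives
\begin{align*}
A=(R')^\T R.
\end{align*}
We first show that test frameworks may have many anchors.

\begin{lemma}\label{lem_det}
Every isostatic framework has $\det A>0$.
\end{lemma}
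\begin{proof}
In the extension of the framework, list first the old anchors and their edges to $u,v$. The two matrices of the extension are then
\begin{align*}
\begin{bmatrix}R_0&0\\ *&R\end{bmatrix},\qquad
\begin{bmatrix}R'_0&0\\ *&R'\end{bmatrix}.
\end{align*}
Since $R$ is invertible, a column operation of determinant one removes the lower left block of the first matrix. Thus (P3) gives $\det((R_0')^\T R_0)\det A>0$.

To find the sign of the first factor, we build another network with the same $R_0$ and $R_0'$. Delete all edges between old followers, and then the isolated vertices. The rows of $R$ are independent, so a remaining old follower $j$ with $k$ old anchors as neighbors has $k(d-1)\le d$. If $k=2$, then $d=2$ and its two edges are not parallel. If $k=1$, continue its edge by a new path from $j$ to $u$, so as to obtain a path with $d$ linearly independent edges. In both cases $j$ lies on a path with $d$ independent edges.

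With its ends taken as anchors, such a path is isostatic. After joining its ends it is a two-anchor network, so its determinant is positive. The stars of the old anchors have not changed. The same factorization, applied to the new network, therefore gives $\det((R_0')^\T R_0)>0$.
\end{proof}

\subsection{Linear Circuits}

A \emph{wire} from $i$ to $j$ is a path with $d-1$ linearly independent edges whose interior vertices are followers of degree two. In the plane it is a single edge. A \emph{normal} of the wire is a nonzero vector $\mu$ orthogonal to all its edges. Given $x_i$ and $x_j$, the equations $Rx=0$ on the wire can be solved for the interior vertices exactly when
\begin{align*}
\mu^\T(x_j-x_i)=0,
\end{align*}
and the solution is then unique. A wire has $(d-1)^2$ rows and $d(d-2)$ interior columns, so it counts as one equation.

A \emph{ground wire} leads from a follower to a new anchor. A \emph{slider along} $s\ne0$ is a follower with $d-1$ ground wires whose normals span $s^\perp$. It can move only along $s$.

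A ground wire can have any normal, and a wire between two given points can have any normal orthogonal to their difference. The new vertices are chosen one at a time in a hyperplane, subject only to affine independence. We call them \emph{free}. Each free vertex can be chosen outside any given countable set, and we always use this freedom to keep the points distinct.

Fix one wire, with normal $\nu$ and first edge vector $h$. Its translates, with edges oriented from start to end, are called \emph{terminals}. The \emph{location} $q$ of a terminal is its starting point, and its \emph{height} is $\nu^\T q$. Terminals of different heights are disjoint.

\begin{definition}[Module]
A \emph{module} $X$ is a pinned framework with pairwise disjoint marked terminals of two kinds. An \emph{input} runs from an anchor of degree one to a follower. An \emph{output} runs from a follower to an anchor of degree one. Let $R_X$ and $R'_X$ be obtained from $R$ and $R'$ by deleting the rows and the interior columns of the outputs. We require $R_X$ to be square and invertible.
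\end{definition}

To \emph{plug} $Y$ into $X$, translate $Y$ so that some of its inputs coincide with outputs of $X$. Merge the coinciding terminals, keeping at each end the follower instead of the anchor. No star changes, and hence no gain changes. If no other points coincide, the result is a module. Its two matrices are block triangular, with diagonal blocks $R_X,R_Y$ and $R'_X,R'_Y$. A \emph{sink} is a module consisting of an input that ends at a slider along $\nu$.

To \emph{feed} $z\in h^\perp$ to an input is to solve $R_Xx=\bar z$, or $R'_Xy=\bar z$, where $\bar z$ equals $z$ on the first edge of that input and zero elsewhere. An output starting at follower $i$ then \emph{emits} $P_hx_i$, or $K_{S_i}(h)^\T y_i$, respectively. This is exactly the vector fed to a module plugged there.

\begin{lemma}\label{lem_module}
Every module has $\delta_X\triangleq\det R'_X\det R_X>0$. Moreover, there is a nonzero $\nu'\in h^\perp$, common to all modules, with the following property. Outside the interior of the input being fed, $x$ depends on $z$ only through $\nu^\T z$, and $y$ only through $(\nu')^\T z$.
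\end{lemma}
\begin{proof}
A sink $Z$ is isostatic, so $\delta_Z>0$ by Lemma~\ref{lem_det}. Plugging sinks into all outputs of $X$ gives an isostatic framework with $\det A=\delta_X\prod_Z\delta_Z$. Hence $\delta_X>0$.

Let $B$ be the block of $R'$ formed by the rows and the interior columns of a terminal. It is the same for all terminals and has one more row than columns. Consider a terminal running from a slider along $\nu$ to an anchor. This framework is isostatic, so its matrix $R'$ is invertible. Hence $B$ has independent columns, and its left null space is spanned by one vector. Let $\nu'$ be the component of that vector on the first edge. If $\nu'$ were zero, the vector would give a left null vector of $R'$. So $\nu'\ne0$.

Now if $(\nu')^\T z=0$, the restriction of $\bar z$ to the input lies in the range of $B$, and $y$ is supported on the interior of the input. The argument for $x$ is the same, with $\nu$ in place of $\nu'$.
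\end{proof}

We call $\nu^\T z$ and $(\nu')^\T z$ the \emph{signals} carried by $z$ in the two systems. A module therefore has two \emph{transfer matrices}, $\Gamma$ and $\Gamma'$, from input signals to output signals. Both compose in the usual way under plugging. The first is determined by geometry, and the second by the protocol.

A module is \emph{simple} if it has one input and one output. Its transfer matrices are then numbers $\gamma$ and $\gamma'$. We call $\gamma$ its \emph{ratio}. Its \emph{shift} $\tau$ is the location of its output minus that of its input.

\begin{lemma}\label{lem_ring}
Suppose simple modules $X_1,\dots,X_m$ with $m\ge2$ are plugged into a ring, and all points of the ring are distinct. Let $\gamma$ and $\gamma'$ be the products of their transfer numbers. If $\gamma\ne1$, then $(1-\gamma)(1-\gamma')>0$.
\end{lemma}
\begin{proof}
Let $J_k$ map the vector fed to $X_k$ to the vector emitted. By Lemma~\ref{lem_module}, $J_k=a_k\nu^\T$, where $\nu^\T a_k$ is the ratio of $X_k$. The matrix $R$ of the ring differs from $\diag(R_{X_k})$ only by subtracting each emitted vector on the first edge of the next input. The identity $\det(I-BC)=\det(I-CB)$ gives
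\begin{align*}
\frac{\det R}{\prod_k\det R_{X_k}}=\det(I-J_m\cdots J_1)=1-\gamma.
\end{align*}
The same holds for $R'$. So the ring is isostatic, and $\det A=(1-\gamma)(1-\gamma')\prod_k\delta_{X_k}$. Apply Lemmas~\ref{lem_det} and~\ref{lem_module}.
\end{proof}

The next lemma supplies multiplication and addition.

\begin{lemma}\label{lem_parts}
\begin{enumerate}[(a)]
\item For every $\gamma\in\R$ and every $\tau$ with $\nu^\T\tau\ne0$, there is a simple module, called a \emph{lever}, with ratio $\gamma$ and shift $\tau$. All its vertices outside the two terminals are free.
\item For all $\gamma_1,\gamma_2\in\R$, there are modules with $\Gamma=[1,1]^\T$ and $\Gamma=[\gamma_1,\gamma_2]$ such that the second can be plugged into the first along both terminals.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Put the input at $0$ and the output at $\tau$. Join the end $i$ of the input to the start $j$ of the output by a wire. Its normal $\mu$ is not parallel to $\nu$, because the two heights differ. Make $i$ and $j$ sliders along vectors $s_i$ and $s_j$ with
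\begin{align*}
\nu^\T s_i=\mu^\T s_i=\mu^\T s_j=1,\qquad \nu^\T s_j=\gamma.
\end{align*}
Then $i$ and $j$ are determined in turn, each by $d$ wires with independent normals. A unit input signal gives $x_i=s_i$ and $x_j=s_j$.

(b) We build the second module first. Write $\nu=\mu_1+\mu_2$ with $\mu_1,\mu_2$ independent. Start the output at a follower $j$ at the origin. For $k=1,2$, end the $k$th input at a follower $i_k$ in $\mu_k^\perp$ at height $k$, and join $i_k$ to $j$ by a wire with normal $\mu_k$. Make $i_k$ a slider along $s_k$, where $\nu^\T s_k=1$ and $\mu_k^\T s_k=\gamma_k$. Give $j$ another $d-2$ ground wires whose normals complete $\mu_1,\mu_2$ to a basis. The output signal is $\nu^\T x_j=\mu_1^\T x_{i_1}+\mu_2^\T x_{i_2}$, as required.

For the first module, put an input at height $3$ and two outputs where the two inputs above lie. Join the end of the input to the start of each output by a wire. Make these three followers sliders along one vector that is orthogonal neither to $\nu$ nor to the normal of either wire. They then have equal displacements.
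\end{proof}

\subsection{Comparison of the Two Transfer Matrices}

A \emph{word} $\omega$ is a finite sequence of simple modules. Let $\gamma(\omega)$ and $\gamma'(\omega)$ be the products of their transfer numbers, and let $\tau(\omega)$ be the sum of their shifts. The word is \emph{closed} if $\tau(\omega)=0$. We do not require that its modules can be plugged together without coincidences. Every pair $(\gamma,\tau)\in\R\times\R^d$ is attained by a word of two levers.

\begin{lemma}\label{lem_word}
If $\omega$ is closed and $\gamma(\omega)\in\{0,1\}$, then $\gamma'(\omega)=\gamma(\omega)$.
\end{lemma}
\begin{proof}
Choose closed words $\omega_+$ and $\omega_-$ with ratios $2$ and $1/2$. Let $\mathcal X$ be the finite set of modules in $\omega,\omega_+,\omega_-$, each placed with its input at the origin. Let $\Lambda$ be the rational span of all their points, a countable set.

Choose levers $F_\pm$ and $G_\pm$ with ratio one, inputs at the origin, and shifts $\pm t_1$ and $\pm t_2$. We can arrange that $t_1$, $t_2$, and all free vertices of the four levers are rationally independent modulo $\Lambda$, since each choice has to avoid only a countable set.

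Let $\eta=X_1\cdots X_m$ be any closed word over $\mathcal X$, and let $N\ge m$. Form the ring
\begin{align*}
X_1F_+X_2F_+\cdots X_mF_+\;F_+^{N-m}\;G_+\;F_-^N\;G_-.
\end{align*}
Its shifts sum to zero, so it closes. Modulo $\Lambda$, its terminals lie in the distinct classes $kt_1$ and $kt_1+t_2$, $0\le k\le N$. Each of these classes contains either one module of $\eta$ or a single terminal. Each free vertex of an inserted lever is alone in its class, because different copies of a lever are translated by different classes. Thus all points are distinct.

Put $c=\gamma'(G_+G_-)$ and $\beta=\gamma'(F_+F_-)$. If $\gamma(\eta)\ne1$, Lemma~\ref{lem_ring} gives
\begin{align}\label{eq_test}
\big(1-\gamma(\eta)\big)\big(1-c\beta^N\gamma'(\eta)\big)>0
\end{align}
for all $N\ge m$.

Write $\alpha_\pm=\gamma'(\omega_\pm)$. With $\eta=\omega_+$, we get $c\beta^N\alpha_+>1$ for all large $N$, so $\beta\ge1$. The three words $\omega_+$, $\omega_+^2$, and $\omega_+^2\omega_-$ then show that $c$, $\alpha_+$, and $\alpha_-$ are positive. With $\eta=\omega_-$, we get $c\beta^N\alpha_-<1$ for all large $N$. Hence $\beta=1$ and $\alpha_-<\alpha_+$.

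Let $\xi$ be a closed word over $\mathcal X$ with ratio one. Taking $\eta=\xi^k\omega_\pm$ in \eqref{eq_test} gives
\begin{align*}
1/\alpha_+<c\,\gamma'(\xi)^k<1/\alpha_-\quad\text{for all }k\ge0.
\end{align*}
So $\gamma'(\xi)=1$, which settles the case $\gamma(\omega)=1$. The choice $\xi=\omega_+\omega_-$ gives $\alpha_+\alpha_-=1$, and so $\alpha_+>1$. Finally, if $\gamma(\omega)=0$, then $\eta=\omega^2\omega_+^k$ gives $c\,\gamma'(\omega)^2\alpha_+^k<1$ for all $k$. Hence $\gamma'(\omega)=0$.
\end{proof}

\begin{lemma}\label{lem_transfer}
There is a function $\chi:\R^d\to(0,\infty)$ with $\chi(\tau_1+\tau_2)=\chi(\tau_1)\chi(\tau_2)$ such that every module satisfies
\begin{align*}
\Gamma'_{lk}=\chi(q_l-q_k)\,\Gamma_{lk},
\end{align*}
where $q_k$ and $q_l$ are the locations of input $k$ and output $l$.
\end{lemma}
\begin{proof}
For $\gamma\ne0$ and $\tau\in\R^d$, fix a word $\bar\omega$ with ratio $1/\gamma$ and shift $-\tau$. By Lemma~\ref{lem_word}, every word $\omega$ with ratio $\gamma$ and shift $\tau$ has $\gamma'(\omega)\gamma'(\bar\omega)=1$. So $\gamma'(\omega)$ is nonzero and depends only on $(\gamma,\tau)$. It is multiplicative under concatenation, and therefore
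\begin{align}\label{eq_phi}
\gamma'(\omega)=\phi(\gamma(\omega))\,\chi(\tau(\omega)),
\end{align}
where $\phi$ is multiplicative, $\phi(1)=1$, and $\chi$ turns sums into products. Also $\chi(\tau)=\chi(\tau/2)^2>0$. A word with ratio zero can be closed by a word with ratio one, so \eqref{eq_phi} holds for it with $\phi(0)=0$.

In an arbitrary module, unmark all inputs except $k$ and plug sinks into all outputs except $l$. The result is a simple module, and \eqref{eq_phi} gives $\Gamma'_{lk}=\chi(q_l-q_k)\phi(\Gamma_{lk})$.

Apply this to the two modules of Lemma~\ref{lem_parts}(b). Their composite is simple, with ratio $\gamma_1+\gamma_2$ and some shift $\tau$. Multiplying their matrices $\Gamma'$ gives $\chi(\tau)(\phi(\gamma_1)+\phi(\gamma_2))$. Comparison with \eqref{eq_phi} shows that $\phi$ is additive. Being additive and multiplicative, $\phi$ fixes the rationals and maps squares to squares. It is thus monotone, and hence the identity.
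\end{proof}

\subsection{Recovery of the Gains}

We now attach measuring circuits to an arbitrary star.

\begin{lemma}\label{lem_factor}
There are invertible matrices $M(S)$, and matrices $U(e)$ with null space $\mathrm{span}\{e\}$ and range $e^\perp$, such that
\begin{align*}
K_S(e)=M(S)U(e),\qquad U(e)=\chi(e)U(-e)
\end{align*}
for all stars $S$ and all $e\in S$.
\end{lemma}
\begin{proof}
\emph{Step 1: meters.} An \emph{arm} of a follower $j$, with normal $\mu$, is a wire with that normal from $j$ to a new slider. The direction of the slider is orthogonal neither to $\mu$ nor to $\nu$. In an \emph{output arm}, an output starts at the slider. In an \emph{input arm}, an input ends there. An input arm prescribes $\mu^\T x_j$. An output arm, or an input arm whose terminal has been deleted, adds as many rows as columns and does not constrain $x_j$.

A \emph{meter for} $e$ is a follower $j$ at the head of an edge with vector $e$, together with $d$ output arms and $d$ input arms. The normals in each group are the coordinate vectors. The positions of the sliders are free, so the arms and their terminals can avoid any given finite set of points.

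Let $\mathcal F$ be one of two frameworks of followers: a single edge, or a center joined to leaves by the vectors of a star $S$. Make every leaf a meter. Let $\mathcal M$ be the space of motions of $\mathcal F$ itself. A motion is determined by its values at the leaves. We can therefore choose some coordinates of the leaves that form a basis of the dual of $\mathcal M$. Keep the inputs on the corresponding arms, and delete the other input terminals. Since $\mathcal F$ is a tree, its rows are independent. The result is thus a module, and every $x\in\mathcal M$ is produced by unique input signals $\zeta_k$.

Feed the signals $\chi(q_k)\zeta_k$ to the primed system. The resulting $y$ on $\mathcal F$ depends linearly on $x$. By Lemma~\ref{lem_transfer}, the primed signal at output $l$ is $\chi(q_l)$ times the unprimed one.

In both $R_X$ and $R'_X$, the columns of an output arm meet only the rows of that arm. They form a square block, which is invertible because $R_X$ and $R'_X$ are. So the output signals of meter $j$ are $H_jx_j$ and $H'_jy_j$, where the $d\times d$ matrices $H_j$ and $H'_j$ depend only on the meter. The matrix $H_j$ is invertible, and
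\begin{align*}
H'_jy_j=\chi(p_j)\,\diag\big(\chi(q_l-p_j)\big)H_jx_j.
\end{align*}
As $\mathcal M$ contains the translations, $x_j$ takes every value, so $H'_j$ is invertible. Hence
\begin{align}\label{eq_meter}
y_j=\chi(p_j)C_jx_j,
\end{align}
where $C_j$ is invertible and depends only on the meter up to translation. Associate with this meter the matrix $V=\chi(e)K_{ji}^\T C_j$, where $i$ is the tail of its edge. This matrix also depends only on the meter.

\emph{Step 2: a single edge.} Let $p_i=0$ and $p_j=e$. The rows of this edge give $K_{ij}^\T y_i=K_{ji}^\T y_j$. By \eqref{eq_meter},
\begin{align*}
K_{ij}^\T C_ix_i=Vx_j\quad\text{whenever }x_j-x_i\in\mathrm{span}\{e\}.
\end{align*}
Thus $Ve=0$ and $V=K_{ij}^\T C_i$. Any two meters at $j$ can each be paired with one common meter at $i$. So $V=V(e)$ depends only on $e$, and $V(e)=\chi(e)V(-e)$. Both $K_{ij}^\T$ and $K_{ji}^\T$ have the same range as $V(e)$. Since $R'_X$ is onto, that range is all of $e^\perp$.

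\emph{Step 3: a star.} Put the center $i$ at the origin, and let $x$ be the translation by $a\in\R^d$. Then $y_i=Ca$ for some matrix $C$. The rows of the edge $e\in S$, together with \eqref{eq_meter}, give $K_S(e)^\T C=V(e)$. A null vector of $C$ would be parallel to every $e\in S$, so $C$ is invertible. Take $M(S)=(C^\T)^{-1}$ and $U(e)=V(e)^\T$.
\end{proof}

\begin{theorem}[Structure of Universal Protocols]\label{thm_structure}
Under Assumption~\ref{ass_universal}, there are a vector $b\in\R^d$, invertible matrices $M(S)$, and matrices $W(e)=W(-e)$ with null space $\mathrm{span}\{e\}$ and range $e^\perp$, such that
\begin{align}\label{eq_structure}
K_S(e)=\exp(b^\T e)\,M(S)\,W(e)
\end{align}
for all stars $S$ and all $e\in S$. Moreover:
\begin{enumerate}[(a)]
\item If the protocol is linear, then $b=0$, and $M$ and $W$ depend only on bearings.
\item If the protocol is isotropic, then $b=0$, and one can take $W(e)=w(\|e\|)P_e$ with $w>0$.
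\end{enumerate}
\end{theorem}
\begin{proof}
Take pairwise nonparallel $e,e_1,e_2$, and let $S_\ell=\{\ell e,e_1,e_2\}$ for $\ell>0$. The matrix $[U(e_1),U(e_2)]$ has full row rank. So $M(S_\ell)$ is a fixed linear function of the gains on $e_1$ and $e_2$. By (P2), $M(S_\ell)$ and hence $U(\ell e)$ are continuous in $\ell$. The same holds for $-e$, so $\chi(\ell e)$ is continuous in $\ell$. Applying this to the coordinate vectors gives $\chi(e)=\exp(2b^\T e)$ for some $b$. Then $W(e)=\exp(-b^\T e)U(e)$ is even and satisfies \eqref{eq_structure}.

(a) The gains do not depend on lengths, so $U(\ell e)$ and $\chi(\ell e)$ are constant in $\ell$. Hence $b=0$. Since $M(S)$ is determined by the gains and $U$, it also depends only on bearings.

(b) We first show that $U$ is unique up to a scalar. If $M_1,U_1$ is another factorization with the same null spaces and ranges, then $U_1(e)=C(S)U(e)$ for $e\in S$, where $C=M_1^{-1}M$. The ranges of the $U(e)$ with $e\in S$ span $\R^d$. So $C(S_1)=C(S_1\cup S_2)=C(S_2)$ for any two stars. This constant matrix preserves every hyperplane and is therefore scalar.

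Let $Q$ be a reflection in a hyperplane. Isotropy gives $K_S(e)=QK_{QS}(Qe)Q$. By uniqueness, $QU(Qe)Q=cU(e)$ for all $e$, and applying this twice gives $c^2=1$. When $e$ is normal to the mirror, the left side is $U(-e)$, so $c=\chi(-e)>0$. Thus $c=1$, and $\chi\equiv1$ because the mirror is arbitrary.

Reflections generate the orthogonal group, so $W(Qe)=QW(e)Q^\T$ for all orthogonal $Q$. In particular, $W(e)$ commutes with every orthogonal map of $e^\perp$. Hence $W(e)=w(\|e\|)P_e$. The function $w$ is continuous and never zero. If it is negative, change the signs of $M$ and $W$.
\end{proof}

We call $b$ the \emph{drift}. Theorem~\ref{thm_structure} has the following consequences.
\begin{enumerate}[(a)]
\item A linear, isotropic, universal protocol has the form $\dot{\hat p}_i=M(S_i)\sum_jP_{g_{ij}}\hat e_{ij}$. This is \eqref{eq_ZZ} with one extra matrix at each agent.
\item Every gain has rank $d-1$. A rule that ignores a neighbor at even one star is not universal. Neither is the rule $\sum_jc(g_{ij})P_{g_{ij}}\hat e_{ij}$ if $c(g)\ne c(-g)$ for some $g$, however small the difference. So the direction-dependent weights of \cite{HB12} do not carry over to linear bearing-based protocols.
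\item On any pinned framework with injective $R$, \eqref{eq_structure} gives
\begin{align}\label{eq_global}
A=\diag(\tilde M_i)\,R^\T\tilde WR,
\end{align}
where $\tilde M_i=\exp(-2b^\T p_i)M(S_i)$, and $\tilde W$ is block diagonal with blocks $\exp(b^\T(p_i+p_j))W(e_{ij})$ acting on $e_{ij}^\perp$.
\item There is a partial converse. Let $b$ be arbitrary, and let every $M(S)$, and every $W(e)$ on $e^\perp$, be symmetric positive definite. Then \eqref{eq_global} is a product of two positive definite matrices, so $-A$ is Hurwitz on every network. None of the three factors in \eqref{eq_structure} can be omitted.
\end{enumerate}

\section{Convergence Time Analysis}\label{sec_time}

We turn to Problem~\ref{prob_speed}. From now on, inverses and determinants of $W(e)$ are taken on $e^\perp$. We call $W(e)$ \emph{definite} if $z^\T W(e)z>0$ for all nonzero $z\in e^\perp$, and \emph{semi-definite} if the weak inequality holds. Symmetry is not required. Isotropic protocols have definite weights by Theorem~\ref{thm_structure}(b). The next lemma treats other protocols.

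\begin{lemma}\label{lem_sign}
Under Assumption~\ref{ass_universal}, after replacing $(M,W)$ by $(-M,-W)$ if necessary, the following hold.
\begin{enumerate}[(a)]
\item If $d=2$, every $W(e)$ is definite.
\item If $d\ge3$ and $b=0$, every $W(e)$ is semi-definite. In particular, it is definite whenever it is symmetric.
\end{enumerate}
\end{lemma}
\begin{proof}
For a pinned framework, let $\pi$ be the product of $\det M(S_i)$ over the followers and of $\det W(e)$ over the edges of $R$. By \eqref{eq_global} and Lemma~\ref{lem_det}, every isostatic framework has $\pi>0$.

(a) Here $W(e)=w(e)P_e$ for a scalar $w(e)$. Take a follower whose star $S$ consists of three pairwise nonparallel vectors $e_1,e_2,e_3$. End $e_1$ and $e_2$ at anchors. End $e_3$ at a follower $j$ that has one more edge, not parallel to $e_3$, to an anchor. This framework is isostatic, and so is $j$ alone with both its neighbors taken as anchors. Dividing their values of $\pi$ gives $w(e_1)w(e_2)\det M(S)>0$. Exchanging $e_2$ and $e_3$ shows that $w(e_2)w(e_3)>0$. Hence $w$ has constant sign.

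(b) Take a wire with edges $e_1=e,e_2,\dots,e_{d-1}$ and normal $\mu$. Prolong it backwards by $m\ge0$ further copies of $e$. Make the start $u$ and the end $v$ of this path adjacent anchors. There are $m$ followers lying between two copies of $e$. Join each of them to $v$ by a wire whose normal is not orthogonal to $e$. This is possible because $v$ is off their line.

The path allows only these $m$ followers to move, and only along $e$; the added wires prevent that. So $R$ is injective, and we have a two-anchor network. The matrix $R$ has one more row than columns. Its left null vector $\sigma$ equals $\mu$ on the edges of the path and zero elsewhere. Cramer's rule, in an orthonormal basis containing $\sigma/\|\sigma\|$, gives
\begin{align*}
\det(R^\T\tilde WR)=\det(R^\T R)\det\tilde W\;\frac{\sigma^\T\tilde W^{-1}\sigma}{\|\sigma\|^2}.
\end{align*}
Thus (P3) implies
\begin{align}\label{eq_cable}
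\pi\Big(m\,\mu^\T W(e)^{-1}\mu+\sum_{k=1}^{d-1}\mu^\T W(e_k)^{-1}\mu\Big)>0.
\end{align}

We claim that $\pi$ has the same sign for all these networks. Delete the edge $uv$, and make $u$ a slider along a vector not orthogonal to $\mu$. The result is isostatic, and $\pi$ is multiplied by a factor that depends only on $e$ and on the ground wires of the slider. Any two of our networks with the same $e$ admit a common slider. So the sign of $\pi$ is a function $\varepsilon(e)$. For $m=0$, reading the wire backwards gives $\varepsilon(e_1)=\varepsilon(-e_{d-1})$. Any two nonparallel vectors are the first and last edges of some wire, so $\varepsilon$ is constant.

Letting $m\to\infty$ in \eqref{eq_cable} gives $\varepsilon\,\mu^\T W(e)^{-1}\mu\ge0$ for all $e$ and all $\mu\in e^\perp$. Substitute $\mu=W(e)z$.
\end{proof}

For a given network, let $\bar m=\max_i\|M(S_i)\|$ and $\kappa^2=2\max_i\sum_j\|K_{ij}\|^2$, with $i$ ranging over the followers. If the weights on the edges of $R$ are definite, let $\bar w$ be the least number such that
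\begin{align*}
\|W(e_{ij})z\|^2\le\bar w\,z^\T W(e_{ij})z
\end{align*}
for all these edges and all $z$. For symmetric weights, $\bar w=\max\|W(e_{ij})\|$. These three constants depend only on the protocol and on which stars occur. For \eqref{eq_ZZ}, $\bar m=\bar w=1$.

\begin{theorem}[Lower Bounds on Convergence Time]\label{thm_time}
Under Assumption~\ref{ass_universal}, the following hold on every network.
\begin{enumerate}[(a)]
\item $T\ge1/(\kappa\sqrt\lambda)$.
\item If the weights $W(e_{ij})$ are definite, then
\begin{align*}
T\ge\frac{\exp(-2D)}{\bar m\bar w\,\lambda},\qquad D\triangleq\max_{i,j}b^\T(p_i-p_j).
\end{align*}
\end{enumerate}
In particular, $T\ge1/(\bar m\bar w\lambda)$ if the protocol is isotropic, or if it is linear and $d=2$, or if it is linear with definite weights. Protocol \eqref{eq_ZZ} attains this bound on every network.
\end{theorem}
\begin{proof}
We may assume that $-A$ is Hurwitz, since otherwise $T=\infty$. Then $\int_0^\infty x\,dt=A^{-1}x(0)$, so $T\ge\|A^{-1}\|$. Let $a$ be a unit eigenvector of $\Lff$ for $\lambda$, so that $\|Ra\|=\sqrt\lambda$.

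(a) The definition of $R'$ gives $\|R'\|\le\kappa$. Hence $\|Aa\|\le\kappa\sqrt\lambda$.

(b) Translate the network so that $0\le b^\T p_i\le D$ for all $i$. Put $x=(R^\T\tilde WR)^{-1}a$ and $\sigma=\tilde WRx$. Then $R^\T\sigma=a$, so
\begin{align*}
1=(Ra)^\T\sigma\le\sqrt\lambda\,\|\sigma\|.
\end{align*}
The scalar factors in $\tilde W$ are at most $\exp(2D)$. Therefore
\begin{align*}
\|x\|\ge a^\T x=\sigma^\T Rx\ge\frac{\|\sigma\|^2}{\exp(2D)\bar w}\ge\frac{\exp(-2D)}{\bar w\lambda}.
\end{align*}
By \eqref{eq_global}, $Ax=\diag(\tilde M_i)a$, which has norm at most $\bar m$. This gives the bound on $\|A^{-1}\|$. The last assertions follow from Theorem~\ref{thm_structure} and Lemma~\ref{lem_sign}.
\end{proof}

We add three remarks on the scope of Theorem~\ref{thm_time}.
\begin{enumerate}[(a)]
\item Any estimate $\|x(t)\|\le C\exp(-\rho t)\|x(0)\|$ gives $T\le C/\rho$. With definite weights and no drift, this forces $\rho\le C\bar m\bar w\lambda$. A larger exponent must thus be paid for by a proportionally larger prefactor. We do not bound $\rho$ alone. The proof also bounds $\|A^{-1}\|$, which is the worst steady-state error under a constant unit disturbance.
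\item Among linear universal protocols, part (b) leaves out only a borderline case: $d\ge3$, and some weight is nonsymmetric and semi-definite without being definite. We do not know whether the bound holds there.
\item Both theorems extend to linear protocols with stable local filters, such as momentum with friction. Let follower $i$ run
\begin{align*}
\dot\theta_i&=-F_i\theta_i+\textstyle\sum_jG_{ij}P_{g_{ij}}\hat e_{ij},\\
\dot{\hat p}_i&=H_i\theta_i+\textstyle\sum_jE_{ij}P_{g_{ij}}\hat e_{ij},
\end{align*}
where a common rule determines the matrices from its bearings and $-F_i$ is Hurwitz. Define $A$ from the static gains $K_{ij}=(E_{ij}+H_iF_i^{-1}G_{ij})P_{g_{ij}}$. The negated closed-loop matrix has determinant $\det A\prod_i\det F_i$. So stability on all two-anchor networks gives (P1)--(P3). Starting from $\theta(0)=0$, we again have $\int_0^\infty x\,dt=A^{-1}x(0)$. The constants now refer to the static gains.
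\end{enumerate}

\section{Examples}

\subsection{An Example of the Cost of Universality}

Consider the planar ladder with agents $a_k=(k,0)$ and $c_k=(k,1)$ for $0\le k\le N$. Its edges are $a_kc_k$, $a_{k-1}a_k$, $c_{k-1}c_k$, and $a_{k-1}c_k$, and its anchors are $a_0$ and $c_0$. Take
\begin{align*}
x_{a_k}=\big(\tfrac{k(k+1)}2,\,0\big),\qquad x_{c_k}=\big(\tfrac{k(k+1)}2,\,k\big).
\end{align*}
Then $Rx$ has norm one on each edge $c_{k-1}c_k$ and vanishes elsewhere, while $\|x\|^2\ge N^5/10$. Hence $\lambda\le10/N^4$.

At most four stars occur, whatever $N$ is. By Theorem~\ref{thm_time}, every linear or isotropic universal protocol has $T=\Omega(N^4)$ on these ladders. For any other planar universal protocol, rotate the ladder so that its axis is orthogonal to $b$. Then $D=\|b\|$, and again $T=\Omega(N^4)$.

A linear rule designed only for ladders does much better. Let $c_k$ move, with unit gain, toward the intersection of the bearing lines drawn through the estimates of $c_{k-1}$ and $a_{k-1}$. Let $a_k$ do the same with $a_{k-1}$ and $c_k$. Then $A=I-B$ with $B^{2N}=0$. When the vertical and horizontal errors are separated, $B$ is block triangular. Its diagonal blocks are shifts, and its off-diagonal block has norm at most $\sqrt2$. So $\|B^k\|\le1+\sqrt2k$, and expanding $\exp(-At)=\exp(-t)\sum_kt^kB^k/k!$ gives
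\begin{align*}
T\le\sum_{k<2N}\|B^k\|=O(N^2).
\end{align*}
The bound $\Omega(N^4)$ is therefore caused by the requirement that the same rule work on other networks.

\subsection{An Example of Acceleration by Drift}

In the plane, let $b=(-\ln2,0)$ and consider the nonlinear protocol
\begin{align*}
\dot{\hat p}_i=\sum_{j\in\N_i}\exp(b^\T\hat e_{ij})P_{g_{ij}}\hat e_{ij}.
\end{align*}
Its gains have the form \eqref{eq_structure} with $M=I_2$ and $W(e)=P_e$. It is universal by remark (d) after Theorem~\ref{thm_structure}.

Put anchors at $(0,0)$ and at $(k,1)$ for $1\le k\le N$, and join them all to each other. Put a follower at each $(k,0)$, and join it to $(k-1,0)$ and $(k,1)$. The vertical displacement $x_k=(0,k)$ shows that $\lambda\le3/N^2$. So all linear or isotropic universal protocols have $T=\Omega(N^2)$ here.

Under the drift protocol, the linearized horizontal errors decay at rate one. The vertical errors obey the asymmetric consensus dynamics
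\begin{align*}
\dot z_k=2(z_{k-1}-z_k)+\tfrac12(z_{k+1}-z_k),\qquad z_0=0,
\end{align*}
of the kind studied in \cite{HB12}, with the last term absent for $k=N$. The matrix $A+A^\T$ is diagonally dominant, so $\|\exp(-At)\|\le1$. In the variables $2^{-k}z_k$, the vertical block of $A$ is symmetric, with eigenvalues at least $1/2$ by Gershgorin's theorem. Hence $\|\exp(-At)\|\le2^N\exp(-t/2)$. Integrating the smaller of the two bounds gives
\begin{align*}
T\le2N\ln2+2=O(\lambda^{-1/2}).
\end{align*}
Since $\kappa$ is bounded, Theorem~\ref{thm_time}(a) is sharp up to a constant. The example also shows that the factor $\exp(-2D)$ cannot be dropped from Theorem~\ref{thm_time}(b).

\section{Conclusions}

A common memoryless rule that is locally exponentially stable on all rigid two-anchor networks must linearize to the bearing Laplacian, with node gains, reciprocal edge weights, and one drift vector. When the drift vanishes and the weights are definite, such a rule cannot reduce the linearized integrated error of the Zhao--Zelazo protocol on any network by more than a factor set by local gains. Drift can give a quadratic improvement on some networks, but in the plane every such rule still needs time $\Omega(n^4)$ on a suitably oriented ladder.

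The results do not cover protocols that use identifiers, exchange additional variables, or vary with time. The borderline weights in dimension three and higher remain open. It would also be useful to bound the size of the smallest network on which a given non-universal rule fails.

\end{document}
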